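# Limits of Exact Semidefinite Formulations for Optimal $\mathcal H_2$ Model Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal $\mathcal H_2$ reduction of a single-input single-output (SISO) system of order $n$ to order $m=1$ has an exact formulation as a linear matrix inequality (LMI) of size $O(n)$. We prove that this fails for every $m\ge2$. The LMIs considered are affine in the numerator of the system and may depend on its poles in any way. For $m=2$, an exact LMI exists for each set of distinct poles, but its least size is unbounded already for $n=10$. For every $m\ge2$, no bound on the size in terms of $n$ exists. For $m\ge4$, no exact LMI of any finite size exists once the system has sufficiently many poles in a given compact subset of the open left half-plane. The negative results also cover every fixed level of a sum-of-squares hierarchy in the interpolation points. Finally, we give a third order system on which the second order relaxation of Zhu and Jaimoukha has a gap.

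## I. INTRODUCTION

Large dynamical systems are usually simulated and controlled through small surrogate models, and the $\mathcal H_2$ norm is a standard measure of what the surrogate loses. Consider a stable real SISO system with $n$ states,
$$\dot x=Ax+Bu,\qquad y=Cx,\qquad G(s)=C(sI-A)^{-1}B .$$
Let $\mathcal R_m$ be the set of real, stable, strictly proper systems of order at most $m$. The reduction problem and its maximization form are
$$e_m(G)=\min_{H\in\mathcal R_m}\|G-H\|,\qquad \nu_m(G)^2:=\|G\|^2-e_m(G)^2=\max_{H\in\mathcal R_m}\big(2\langle G,H\rangle-\|H\|^2\big).\tag{1}$$
The search over $H$ is nonconvex. However, $\nu_m^2$ is a convex function of $G$, so one may hope to describe it by an LMI.

Iterative interpolation [2] finds stationary points of (1), and algebraic methods [3], [4] enumerate them. Semidefinite programs give lower bounds [5] or suboptimal models [6]. Zhu and Jaimoukha [1] proposed a semidefinite relaxation (SDR) of $\nu_m^2$ in the interpolation points. They proved it exact for $m=1$, found it exact on examples for $m=2$, and announced an extension to higher orders.

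This paper asks how far any such formulation can go. Table I gives the answer.

**TABLE I. Least size of an exact LMI.**

| Reduced order | Size |
|---|---|
| $m=1$ | $O(n)$, by [1] |
| $m=2$ | finite for distinct poles, but unbounded for $n=10$ |
| $m\ge3$ | unbounded for $n=m+8$ |
| $m\ge4$ | infinite for every sufficiently rich set of poles |

Scheiderer [7] gave the first convex semialgebraic sets with no LMI description, and Fawzi [8] simplified his method. Obstructions to convexifying controller design are studied in [14]. We use the method of [7], [8], the factorization argument of [9], and a polynomial of Ahmadi, Dibek and Hall [10]. The new step is to realize every translate of that polynomial as a limit of reduction errors near a *global* optimum of (1).

Section II collects the tools. Section III states and proves the main theorem, Section IV gives the example, and Section V concludes. The appendix proves a lemma on translates.

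*Notation.* The norm and inner product are those of $\mathcal H_2$. For a real Hurwitz polynomial $\chi$, put $\mathcal G_\chi=\{a/\chi: a\in\mathbb R[s],\ \deg a<\deg\chi\}$. If $(A,C)$ is observable and $\chi=\det(sI-A)$, this is the space obtained by varying $B$. The real polynomials of degree at most $d$ form $\mathcal P_d$. We write $[\mu]J$ for the Taylor coefficient of the monomial $\mu$ in $J$, and SOS for sum of squares.

## II. PRELIMINARIES

The minimum in (1) is attained, and minimizers have order exactly $m$ if $G$ has order at least $m$ [11]. For a Hurwitz polynomial $q$ of degree $m$, let $\Pi_q$ be the orthogonal projection onto $\mathcal G_q$, and let $f(q)=\|\Pi_qG\|^2$. This is the function maximized in [1], and $\max_qf(q)=\nu_m(G)^2$.

**Definition 1.** An *exact LMI* for $(\chi,m)$ is a symmetric matrix $L(\Gamma,G,Z)$, affine in $\Gamma\in\mathbb R$, $G\in\mathcal G_\chi$ and finitely many slack variables $Z$, such that
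$$\nu_m(G)^2=\inf\{\Gamma:\ L(\Gamma,G,Z)\succeq0\text{ for some }Z\}\qquad\text{for all }G\in\mathcal G_\chi .$$
Its least size is $N_m(\chi)$, with $N_m(\chi)=\infty$ if there is none.

**Remark 1.** The LMIs of [1] are affine in $\Gamma=\gamma^2$, $BB^T$ and slack variables. Replace $BB^T$ by a variable $W\succeq BB^T$, which costs one block of size $n+1$. Since $f(q)$ is a positive semidefinite form in $B$, feasibility still implies $\Gamma\ge f(q)$. So a relaxation of that kind which is exact for all $B$ gives an exact LMI.

**Definition 2.** For a nonnegative kernel $M(i,j)$, let $\operatorname{rk}M$ be the least $N$ such that every finite submatrix has the form $\operatorname{tr}U_iV_j$ with $N\times N$ matrices $U_i,V_j\succeq0$. Let $\operatorname{rk}_m(\chi)$ be this number for
$$\mathcal E_m(G,H)=\|G-H\|^2-e_m(G)^2,\qquad G\in\mathcal G_\chi,\ H\in\mathcal R_m .$$

**Lemma 1** (cf. [12]). The property $\operatorname{rk}M\le N$ passes to pointwise limits. A bounded kernel with this property has a single factorization of size $N$ with bounded factors.

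*Proof.* Take a factorization of a finite matrix with entries at most $c$, and compress it to the sum of the ranges of the $V_j$. After a congruence, $I$ maximizes the determinant on the convex hull of the $V_j$. First order optimality gives $\operatorname{tr}V_j\le N$. Since $I$ lies in the hull, $\operatorname{tr}U_i\le c$. Both claims follow by compactness, the second by Tychonoff's theorem. ∎

**Lemma 2** (cf. [9]). We have $\operatorname{rk}_m(\chi)\le N_m(\chi)+1$. Also, $\operatorname{rk}_m(\chi)\le N+n+1$ if there are $N\times N$ matrices $U(G),V(q)\succeq0$ with
$$\nu_m(G)^2-f(q)=\operatorname{tr}U(G)V(q)\qquad\text{for all }G\in\mathcal G_\chi\text{ and all }q.\tag{2}$$

*Proof.* The affine function $\Gamma-2\langle G,H\rangle+\|H\|^2$ is nonnegative on $\{L\succeq0\}$. Restrict $L$ to the affine hull of this set and remove the common kernel, so that the LMI is strictly feasible. By duality, the function equals $\operatorname{tr}(LV_H)+c_H$ with $V_H\succeq0$ and $c_H\ge0$. Let $\Gamma\downarrow\nu_m(G)^2$ along feasible points and apply Lemma 1.

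For the second claim, choose $q$ with $H\in\mathcal G_q$. Then $\mathcal E_m(G,H)$ is the sum of (2) and $\|\Pi_qG-H\|^2$, which is a positive semidefinite form in $(B,1)$. ∎

In (2), $U$ and $V$ are arbitrary functions. Thus (2) covers every S-procedure or SOS certificate built from a fixed finite set of functions of the interpolation points, however the multipliers depend on $G$.

By [10, Theorem 3.2], the polynomial
$$17x^6-20x^4+7x^2+18x+18y^4-19y^2-19y+21-20xy$$
is nonnegative and not SOS. Subtract its minimum and multiply $x,y$ by nonzero constants. For any $\alpha,\beta>0$, this gives a polynomial
$$P(x,y)=P_1(x)+P_2(y)+c_0xy,\qquad c_0>0,\quad\min P=0,\tag{3}$$
which is not SOS, and in which $P_1,P_2$ have leading terms $\alpha x^6,\beta y^4$.

**Lemma 3.** The kernel $P(t-\tau)$, $t,\tau\in\mathbb R^2$, has $\operatorname{rk}=\infty$.

The proof is in the appendix. To recognize this kernel, we use variables $\xi=(x,y,v)$, with $v$ a vector. We give $x$ *weight* 2, $y$ weight 3, and each entry of $v$ weight 6.

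**Lemma 4.** Fix $\tau$ and let $Q(\xi)=P((x,y)-\tau)+|v|^2$. Let $J_\delta$ be smooth functions on a ball about $0$, with derivatives of each order bounded uniformly as $\delta\downarrow0$. Suppose that $J_\delta$ attains its minimum at points tending to $0$, and that
$$[\mu]J_\delta=\delta^{12-w}\big([\mu]Q+o(1)\big)\tag{4}$$
for each nonconstant monomial $\mu$ of weight $w\le12$. Then, for all $t\in\mathbb R^2$,
$$\delta^{-12}\big(J_\delta(\delta^2t_1,\delta^3t_2,0)-\min J_\delta\big)\to P(t-\tau).$$

*Proof.* Put $\varrho(\xi)=(x^6+y^4+|v|^2)^{1/12}$ and $\delta\cdot\xi=(\delta^2x,\delta^3y,\delta^6v)$. Taylor's formula gives
$$\delta^{-12}\big(J_\delta(\delta\cdot\xi)-J_\delta(0)\big)=Q(\xi)-Q(0)+\big(o(1)+O(\varrho(\delta\cdot\xi))\big)(1+\varrho(\xi))^{12}.$$
At a minimizer, the left side is nonpositive and $\varrho(\delta\cdot\xi)\to0$. Since $Q\ge c\varrho^{12}-c'$ with $c>0$, the corresponding $\xi$ stay bounded. The convergence is uniform on bounded sets and $\min Q=0$, which gives the claim. ∎

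It is convenient to work in the unit disc. The unitary map $g\mapsto\frac{\sqrt2}{1+s}\,g\big(\frac{1-s}{1+s}\big)$ identifies the Hardy space $H^2$ of the disc with $\mathcal H_2$. The normalized first order systems become
$$k_\zeta(z)=\frac{\sqrt{1-|\zeta|^2}}{1-\bar\zeta z},\qquad \langle g,k_\zeta\rangle=\sqrt{1-|\zeta|^2}\,g(\zeta).$$
The projection $\Pi_q$ becomes the projection $\Pi_\Theta$ onto $H^2\ominus\Theta H^2$, where $\Theta$ is a Blaschke product of degree $\deg q$.

For $|\omega|=1$, $0<r<1$ and $\epsilon=1-r^2$, define the unitary operator
$$(\Lambda_\omega g)(z)=\frac{\sqrt\epsilon}{1-r\bar\omega z}\,g\Big(\frac{r-\bar\omega z}{1-r\bar\omega z}\Big).$$
It preserves order. For small $\epsilon$, $\Lambda_1$ makes a system slow, $\Lambda_{-1}$ makes it fast, and $\Lambda_{\pm i}$ turn it into a narrow resonance. Summing a geometric series gives
$$\Big\langle\Lambda_\omega\tfrac1{1-az},\Lambda_{\omega'}\tfrac1{1-bz}\Big\rangle=\frac{\epsilon}{(1-ra)(1-r\bar b)-\bar\omega\omega'(r-a)(r-\bar b)} .$$
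Differentiation in $a,\bar b$ handles polynomials. Let $g,h$ each be a polynomial of bounded degree plus a multiple of some $k_\zeta$ with $\zeta$ small. Then, for $\omega\ne\omega'$,
$$\frac1\epsilon\langle\Lambda_\omega g,\Lambda_{\omega'}h\rangle=\frac{g(1)\overline{h(1)}}{1-\bar\omega\omega'}+O(\epsilon),\tag{5}$$
and the left side is real analytic in all parameters, including $\epsilon$ near $0$.

Let $\mathsf t_d$, for $d=2,4,6$, be the Taylor polynomial of degree $d$ of $(1-z^2)^{-1/2}=1+\frac12z^2+\frac38z^4+\frac5{16}z^6+\cdots$. The coefficients are nonnegative, so
$$|\langle\mathsf t_d,k_\zeta\rangle|<1\ \ (\zeta\ne0),\qquad\langle\mathsf t_d,k_0\rangle=1,\qquad\|\mathsf t_d\|^2<2.\tag{6}$$
For real $x$, the leading term of $1-\langle\mathsf t_d,k_x\rangle$ is $\frac38x^4$, $\frac5{16}x^6$ and $\frac{35}{128}x^8$, respectively.

The next lemma locates global optima.

**Lemma 5.** Let $G$ be a real system depending on $\epsilon$, and let $\epsilon\to0$.

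(a) If $G\to G_0$, and $G_0$ has a unique optimum $H_0\in\mathcal R_m$, of order $m$, then the optima for $G$ and their poles converge to $H_0$ and its poles.

(b) Let $\Omega=\{\pm1\}$ or $\{\pm1,\pm i\}$, and $m=|\Omega|$. Let $G=\sum_{\omega\in\Omega}\Lambda_\omega g_\omega$, where each $g_\omega$ converges to some $\mathsf t_d$. Then the optima in $\mathcal R_m$ have the form $\sum\Lambda_\omega(c_\omega k_{\zeta_\omega})$ with $c_\omega\to1$ and $\zeta_\omega\to0$.

(c) If $G=G_0+K\Lambda_11+o(1)$ with $K>\|G_0\|$, then $e_{m+1}(G)\to e_m(G_0)$. If $G_0$ is as in (a), the optima in $\mathcal R_{m+1}$ have the form $H+\Lambda_1(ck_\zeta)$ with $H\in\mathcal R_m$, $H\to H_0$, $c\to K$ and $\zeta\to0$.

*Proof.* In each case $G=\sum_j\Lambda^{(j)}g_j+o(1)$, where the $g_j$ are fixed and the $\Lambda^{(j)}$ are distinct operators among $I$ and the $\Lambda_\omega$. Images of fixed vectors under distinct $\Lambda^{(j)}$ become orthogonal; it suffices to check this on the $k_\zeta$.

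Write an optimum as $\Pi_\Theta G$. If $\phi_j$ is the disc automorphism in $\Lambda^{(j)}$, then $\Pi_\Theta\Lambda^{(j)}=\Lambda^{(j)}\Pi_{\Theta\circ\phi_j^{-1}}$. Along a subsequence, $\Theta\circ\phi_j^{-1}$ converges in $H^2$ to a Blaschke product $\Theta_j$, and the projections converge strongly. The degree $d_j$ of $\Theta_j$ counts the zeros of $\Theta$ whose images under $\phi_j$ stay away from the circle. Each zero counts for at most one $j$. Hence
$$\sum d_j\le\deg\Theta,\qquad\Pi_\Theta G=\sum\Lambda^{(j)}\Pi_{\Theta_j}g_j+o(1),\qquad\|\Pi_\Theta G\|^2\to\sum\|\Pi_{\Theta_j}g_j\|^2 .$$
With a single term, this and the continuity of $\nu_m$ prove (a).

In (b), the competitor $\sum\Lambda_\omega1$ shows that the last limit is at least $m$. By (6), $\|\Pi_{\Theta_j}g_j\|^2\le d_j$, with equality only if $d_j=0$ or $\Theta_j$ is a constant times $z$. So the latter holds for every $j$.

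In (c), the limit is $\|\Pi_{\Theta_0}G_0\|^2+K^2(1-|\Theta_1(0)|^2)$. Adding $K\Lambda_11$ to an optimum for $G_0$ shows that it is at least $\nu_m(G_0)^2+K^2$. Since $K>\|G_0\|$, we get $d_1\ge1$, so $d_0\le m$. Thus equality holds, $\Pi_{\Theta_0}G_0$ is optimal, and $\Theta_1(0)=0$. Under the hypothesis of (a), $d_0=m$ and $d_1=1$.

In (b) and (c), the limiting zeros give the stated form of the optimum, and asymptotic orthogonality gives the limits of the coefficients. ∎

## III. EXACT LMIs FOR THE REDUCED ORDER PROBLEM

For a Hurwitz polynomial $\chi$ with roots $s_1,\dots,s_n$, put $\mathcal D(\chi)=\sum_i|\operatorname{Re}s_i|/|1-s_i|^2$.

**Theorem 1.**

(i) If $\chi$ has simple roots, then $N_2(\chi)<\infty$.

(ii) Let $m\ge2$ and $n\ge m+8$. Then $\operatorname{rk}_m(\chi)$ and $N_m(\chi)$ are unbounded as $\chi$ ranges over the Hurwitz polynomials of degree $n$ with simple real roots.

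(iii) For each $m\ge4$ there is a constant $K_m$ such that $\operatorname{rk}_m(\chi)=N_m(\chi)=\infty$ for every Hurwitz $\chi$ with $\mathcal D(\chi)\ge K_m$.

If the roots lie in a fixed compact subset of the open left half-plane, $\mathcal D(\chi)$ grows linearly with $n$. So (iii) applies to all such pole sets once $n$ is large. By Lemma 2, it suffices to prove (ii) and (iii) for $\operatorname{rk}_m$.

### A. Second order approximation: an exact LMI

We use different multipliers on small pieces of the stability region, in the spirit of the localization in [13]. This subsection works in the variable $s$.

Let $\mathcal S$ be the triangle of polynomials $q=p_0s^2+p_1s+p_2$ with $p_j\ge0$, in the plane $q(1)=1$. For $G=\sum\rho_i/(s-s_i)$, put
$$T_qG=\sum_i\frac{q(s_i)}{q(-s_i)}\frac{\rho_i}{s-s_i}.$$
For Hurwitz $q$ of any degree, $\|T_qG\|=\operatorname{dist}(G,\mathcal G_q)$, so $T_q$ is a contraction. Also $T_{qq'}=T_qT_{q'}$. A real factor with imaginary roots contributes $\pm I$, and an antistable factor contributes the inverse of a contraction. Therefore, with $D(q)=\prod_iq(-s_i)$,
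$$F(q)=D(q)^2\big(\|T_qG\|^2-e_2(G)^2\big)$$
is a polynomial in $q$ that is nonnegative wherever $D\neq0$. That set is a neighborhood of $\mathcal S$.

**Proposition 1.** There is $\delta>0$ with the following property. For all $G\in\mathcal G_\chi$ with $\|G\|=1$ and all $q_0\in\mathcal S$, we can write $F=\sum_{j=1}^3\sigma_j\pi_j$, where the $\sigma_j$ are SOS, $\pi_j(q_0)\ge\delta$, and all degrees and the moduli of the coefficients of the $\pi_j$ are at most $1/\delta$.

*Proof.* By compactness, it suffices to find such bounds along a subsequence of any sequence $(G,q_0)\to(G_*,q_*)$. A star denotes a limit. If $F_*(q_*)>0$, take $\sigma_1=1$, $\pi_1=F$. Otherwise, we claim that in affine coordinates $(x,y)$ centered at $q_*$,
$$F=u(x,y)\,(y-\eta h(x))^2+\eta^2g(x).\tag{7}$$
Here $\eta>0$ converges, and $u,h,g$ are holomorphic and converge on a fixed neighborhood of $0$. Moreover $\eta h(0)\to0$, $u_*(0)>0$ and $g_*\not\equiv0$.

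*Case 1: $G_*$ has order at least two.* Then $q_*$ is the denominator of a second order optimum $H=a/q_*$. There are finitely many optima. This is clear for order two, and a system of higher order with simple poles has finitely many critical points [4, Corollary 3.9]. So $q_*$ is an isolated zero of $F_*$. If the Hessian there is nonzero, choose $y$ with $\partial_y^2F_*>0$ and minimize over $y$. This gives (7) with $\eta=1$.

To see that the Hessian is nonzero, rescale $q_*$ to $q=s^2+p_1s+p_2$. Vary it in a direction $\dot q\in\mathcal P_1$, keeping the numerator optimal. Optimality gives $G_*-H\perp\mathcal G_{q^2}$, and differentiating the normal equations gives $\dot H\perp\mathcal G_q$. Hence $\dot H=q(-s)b/q^2$, where $b\in\mathcal P_1$ and $q(-s)b\equiv-a\dot q \pmod q$. So $\dot q\mapsto b$ is multiplication by a unit modulo $q$.

Half the second derivative of the squared error is
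$$\|b/q\|^2-\langle G_*-H,\,2a\dot q^2/q^3\rangle .$$
The inner product equals $\ell(b^2)$ for a linear functional $\ell$ with $\ell(q)=0$. The first term is $(b_1^2+b_0^2/p_2)/(2p_1)$ for $b=b_1s+b_0$. If the two agreed for all $b$, we would get $\ell(q)=1/p_1$, a contradiction.

*Case 2: $G_*$ has order one,* with pole $s_1$. Write $G=\rho_1/(s-s_1)+\eta G'$, where $\|G'\|=1$, $G'$ has no pole at $s_1$, and $\eta\to0$. If $\eta=0$ then $F$ is SOS, so assume $\eta>0$. We may assume that $G'$ converges and, since $e_2(G)\le\eta$, that $e_2(G)/\eta\to e_*$.

Take $y=q(s_1)$, which vanishes at $q_*$. Then $F=y^2a+\eta yb+\eta^2c$ with convergent polynomials $a,b,c$ and $a_*(0)>0$. Minimizing $F/\eta^2$ over $y/\eta$ gives (7). On the line $y=0$, where $q=(s-s_1)q'$, we obtain
$$g_*=D^2\big(\|T_{q'}G''\|^2-e_*^2\big),\qquad G''=T_{s-s_1}^2G'_*\neq0 .$$
The rational function $\|T_{s+\sigma}G''\|^2=\|G''\|^2-2\sigma G''(\sigma)^2$ of $\sigma$ is not constant. Thus $g_*\not\equiv0$, which proves the claim.

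Now Weierstrass preparation gives $g=wg_1$, where $w$ is a monic polynomial whose roots tend to $0$ and $g_{1*}(0)\neq0$. Since $g\ge0$ near $0$, the polynomial $w$ is nonnegative on $\mathbb R$, hence SOS, and $g_{1*}(0)>0$. Divide $h=h_0+xwh_1$, with $h_0$ a polynomial of degree at most $\deg w$, and put $Y=y-\eta h_0(x)$. Expanding (7) in $Y$ gives
$$F=\eta^2w\,a_0(x)+\eta w\,a_1(x)Y+a_2(x,Y)Y^2 .$$
The $a_j$ are holomorphic and converge near $0$. They are polynomials of bounded degree, because $F$ is one and all roots of $w$ are near $0$. At the origin, $a_{0*}>0$, $a_{1*}=0$ and $a_{2*}>0$. For a small fixed $\kappa>0$, the required decomposition is
$$F=\Big(\kappa Y+\frac{\eta wa_1}{2\kappa}\Big)^2+Y^2(a_2-\kappa^2)+\eta^2w\Big(a_0-\frac{wa_1^2}{4\kappa^2}\Big).\qquad∎$$

*Proof of Theorem 1(i).* Cover $\mathcal S$ by finitely many discs with centers $q_0\in\mathcal S$ and radius $\delta'<1$. Consider the polynomials $1$ and $\delta'\pm\mu$, where $\mu$ runs over the nonconstant monomials of degree at most $1/\delta$ in the coordinates of $q-q_0$. They are nonnegative on the disc. For small $\delta'$, every $\pi_j$ of Proposition 1 is a nonnegative combination of them.

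Write $\|G\|^2-\|T_qG\|^2=B^TX(q)B$, so that $X\succeq0$ on $\mathcal S$. Require $W\succeq BB^T$. For each disc, require that $D^2(\Gamma-\operatorname{tr}WX)$ be a combination of the above polynomials with SOS coefficients of degree at most $1/\delta$. These conditions form an LMI, and they imply $\Gamma\ge\nu_2(G)^2$. By Proposition 1 and homogeneity, they hold with $\Gamma=\nu_2(G)^2$ and $W=BB^T$. ∎

### B. Second and higher order approximation: no bound on the size

**Proposition 2.** Let $\chi_\sigma=(s+\sigma)^6(s+1/\sigma)^4$. Then $\operatorname{rk}_2(\chi_\sigma)\to\infty$ as $\sigma\downarrow0$.

*Proof.* With $\sigma=(1-r)/(1+r)$, we have $\mathcal G_{\chi_\sigma}=\Lambda_1\mathcal P_5+\Lambda_{-1}\mathcal P_3$. Let
$$G=\Lambda_1g+\Lambda_{-1}h,\qquad H(\xi)=(1+v_1)\Lambda_1k_x+(1+v_2)\Lambda_{-1}k_y .$$
Put
$$a(x)=2-2\langle G,\Lambda_1k_x\rangle,\quad b(y)=2-2\langle G,\Lambda_{-1}k_y\rangle,\quad \epsilon\psi(x,y)=2\langle\Lambda_1k_x,\Lambda_{-1}k_y\rangle .$$
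Then $J(\xi)=\|G-H(\xi)\|^2$ equals
$$\|G\|^2-2+|v|^2+(1+v_1)a(x)+(1+v_2)b(y)+\epsilon(1+v_1)(1+v_2)\psi(x,y).$$
By (5), $\psi\to k_x(1)k_y(1)$, so $[xy]\psi\to1$.

Take $P$ in (3) with $\alpha=5/8$ and $\beta=3/4$, and define $\delta$ by $\epsilon=c_0\delta^7$. Given $\tau$, choose $(g,h)$ so that
$$a(x)+\epsilon\psi(x,0)=\delta^{12}P_1(x/\delta^2-\tau_1)+O(x^6),$$
$$b(y)+\epsilon\psi(0,y)=\delta^{12}P_2(y/\delta^3-\tau_2)+O(y^4).$$
These are ten linear equations in ten unknowns. As $\delta\to0$, they converge to the nonsingular system $\langle g,k_x\rangle=1+O(x^6)$, $\langle h,k_y\rangle=1+O(y^4)$. Thus $(g,h)\to(\mathsf t_4,\mathsf t_2)$, and so $[x^6]a\to\alpha$ and $[y^4]b\to\beta$.

Condition (4) now holds for the powers of $x$, the powers of $y$, $xy$, and the $v_j^2$. The coefficients of $v_1x^j$ and $v_2y^j$, for weight $w\le12$, are $O(\delta^{18-w})$. Every other nonconstant monomial has weight at least 6 and coefficient $O(\delta^7)$. So (4) holds for all monomials.

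By Lemma 5(b), the global optimum is $H(\xi_\delta)$ with $\xi_\delta\to0$. Lemma 4 gives
$$\delta^{-12}\,\mathcal E_2\big(G,H(\delta^2t_1,\delta^3t_2,0)\big)\to P(t-\tau).$$
Here $G$ does not depend on $t$, and $H$ does not depend on $\tau$. By Lemmas 1 and 3, $\operatorname{rk}_2(\chi_\sigma)$ cannot stay bounded along any sequence $\sigma\to0$. ∎

*Proof of Theorem 1(ii).* By Lemma 5(c), if $K>\|G\|$ then
$$\mathcal E_{m+1}(G+K\Lambda_11,\ H+K\Lambda_11)\to\mathcal E_m(G,H).$$
One $K$ serves any finite submatrix. Hence $\liminf_{\sigma\to0}\operatorname{rk}_{m+1}((s+\sigma)\chi)\ge\operatorname{rk}_m(\chi)$.

Starting from Proposition 2, this gives real-rooted examples of degree $m+8$. Additional roots only enlarge $\mathcal G_\chi$. Finally, $\mathcal E_m(a/\chi,H)$ is continuous in $\chi$, so the condition $\operatorname{rk}_m(\chi)>N$ is open by Lemma 1. The roots can therefore be made simple. ∎

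### C. Fourth and higher order approximation

In Proposition 2, the coupling of the two reduced poles vanishes only as the time scales separate. A resonant pair of poles lets us cancel the coupling in one fixed system.

Near a model with $m$ simple poles, $\mathcal R_m$ is an analytic manifold of dimension $2m$. Write its elements as $H=\sum_jc_j/(1-\lambda_jz)$. For real $\Delta\in H^2$,
$$\langle H,\Delta\rangle=\sum_jc_j\Delta(\lambda_j).\tag{8}$$

**Definition 3.** A real rational $G$ is *$m$-degenerate* if it has a unique optimum $H_0\in\mathcal R_m$, with $m$ simple poles, and there are analytic coordinates $\xi=(x,y,v)$ centered at $H_0$ such that:

1. $\mathcal E_m(G,H(\xi))=\alpha x^6+\beta y^4+|v|^2+(\text{terms of weight}>12)$, with $\alpha,\beta>0$;
2. four of the complex linear forms $\ell_j(x,y)=d\lambda_j(0)|_{v=0}$ are pairwise independent.

For $d=1,2,3$, let $\mathcal M_d$ consist of all monomials of degree $d$ in $x,y$. For $d=4,5$, let $\mathcal M_d=\{x^d,x^{d-1}y,x^{d-2}y^2\}$. The only other nonconstant monomials in $x,y$ of weight at most 12 are $xy^3$, $y^4$ and $x^6$.

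A space $\mathcal V$ of real functions *interpolates* if its elements can take arbitrary conjugate-symmetric Taylor coefficients of orders $0,\dots,6$ at the points $\lambda_j(0)$.

**Lemma 6.** Let $G$ be $m$-degenerate, let $\mathcal V$ interpolate, and let $1\le d\le5$. There is $\Delta\in\mathcal V$ such that $\langle H(\xi),\Delta\rangle$ is $O(|\xi|^d)$ and has any prescribed real coefficients on $\mathcal M_d$.

*Proof.* Let $\Delta$ vanish to order $d$ at each $\lambda_j(0)$. By (8), the part of degree $d$ on $v=0$ can be any form $\operatorname{Re}\sum b_j\ell_j^d$. The $d$th powers of four pairwise independent linear forms span all binary forms of degree $d\le3$. At least three of the four are multiples of $x+a_jy$ with distinct $a_j$. A Vandermonde determinant then settles $d=4,5$. ∎

**Proposition 3.** There is a $4$-degenerate system.

*Proof. Step 1: a family of systems.* Let $b\in\mathcal P_5$ be small, with $b(0)=0$. Define $S$ holomorphically near $0$ by $S(u+ib(u))=u-ib(u)$. Let $g^b$ be the Taylor polynomial of degree 7 of
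$$E(z)=\exp\int_0^z\frac{S(t)}{1-tS(t)}\,dt .$$
Then $g^0=\mathsf t_6$. The gradient of $(1-|\zeta|^2)|E(\zeta)|^2$ vanishes on the curve $\zeta=u+ib(u)$, because $S(\zeta)=\bar\zeta$ there. For $b=0$, this function is $1-2(\operatorname{Im}\zeta)^2+O(|\zeta|^4)$.

Hence, for fixed small $u=\operatorname{Re}\zeta$, the function $|\langle g^b,k_\zeta\rangle|^2$ has a nondegenerate local maximum at $\operatorname{Im}\zeta=b(u)+O(u^7)$. Its value is $1-c(u,b)u^8$, with $c$ analytic and $c(0,0)=35/64$.

For $\pi_1,\pi_2,\pi_3\in\mathcal P_7$, put
$$g_1=\mathsf t_6+\epsilon\pi_1,\quad g_2=\mathsf t_6+\epsilon\pi_2,\quad g_3=g^b+\epsilon\pi_3,\qquad G=\Lambda_1g_1+\Lambda_{-1}g_2+\Lambda_ig_3+\Lambda_{-i}g_3^*,$$
where $g^*(z)=\overline{g(\bar z)}$. Form $H$ in the same way from $h_j=c_jk_{\zeta_j}$, with $c_j$ near 1, $\zeta_j$ near 0, and $h_1,h_2$ real. Both $G$ and $H$ are real.

Put $(n_1,n_2,n_3)=(1,1,2)$ and $R_j=(g_j-h_j)(1)$. By (5),
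$$\|G-H\|^2=\sum_jn_j\|g_j-h_j\|^2+\epsilon\Psi,$$
where $\Psi$ is analytic and, at $\epsilon=0$,
$$\Psi=R_1R_2+\operatorname{Re}(R_3^2)+2(R_1+R_2)\operatorname{Re}R_3+2(R_1-R_2)\operatorname{Im}R_3.\tag{9}$$

*Step 2: elimination of five variables.* At $\epsilon=0$, the Hessian in $c_1,c_2,\operatorname{Re}c_3,\operatorname{Im}c_3,\operatorname{Im}\zeta_3$ is positive definite. Minimize locally over these variables. What remains is an analytic function of $u_j=\operatorname{Re}\zeta_j$ and the parameters,
$$\text{const}+F(u;b)+\epsilon\,\Phi(u;\pi,b,\epsilon),\qquad 0\le F=O(|u|^8).\tag{10}$$
At $\epsilon=0$, we have $\Phi=\Psi+2\sum n_j\operatorname{Re}\langle\pi_j,g_j-h_j\rangle$, evaluated at the partial minimizer.

Use the coordinates $\eta_j=n_j(k_{u_j}(1)-1)=n_ju_j+O(u_j^2)$, and put
$$x=\eta_3,\qquad y=\eta_1,\qquad w=\eta_1+\eta_2+\eta_3 .$$
For $b=0$ and $\epsilon=0$, we have $h_j=k_{u_j}+O(u_j^8)$. The mixed terms in (9) are then $\eta_1\eta_2+\eta_1\eta_3+\eta_2\eta_3$, up to order 8. The Taylor polynomial of degree 7 of $\langle\pi_j,k_{u_j}\rangle$ is arbitrary. Therefore
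$$\Phi=\text{const}+\tfrac12w^2+\sum_j\gamma_j(\eta_j)+O(|\eta|^8),$$
where $\pi$ can be chosen to give any $\gamma_j\in\mathcal P_7$ with $\gamma_j(0)=0$. Choose $\pi^0$ so that $\sum\gamma_j=x^6+y^4$.

We also need the derivative of $\Phi$ at $b=0$, $\epsilon=0$ in the direction $b=u^d$, for $1\le d\le5$. Replacing $b$ by $-b$ conjugates the coefficients of $g_3-h_3$. So only the last term of (9) contributes. At the partial minimizer,
$$h_3(1)=\frac{(1-|\zeta_3|^2)\,g^b(\zeta_3)}{1-\bar\zeta_3}.$$
The derivative of the numerator is $O(u_3^{d+1})$, so that of $h_3(1)$ is $-iu_3^d+O(u_3^{d+1})$. Up to order 8, the derivative of $\Phi$ is thus
$$2(\eta_2-\eta_1)\big(\text{const}+u_3^d+O(u_3^{d+1})\big),\tag{11}$$
where the second factor depends on $u_3$ alone.

*Step 3: exact cancellation for $\epsilon>0$.* Let $\phi(x,y)$ be the local minimum of $\Phi$ over $w$, and let $\phi_t(x,y)=\phi(x,y+tx)$. We impose the following finitely many equations on $(\pi,b,t)$:
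$$\partial_w\Phi(0)=0,\qquad\phi_t=\text{const}+x^6+y^4+(\text{terms of weight}>12).\tag{12}$$
They hold at $(\pi^0,0,0)$ when $\epsilon=0$. We show that their linearization there is surjective.

At that point the minimizing $w$ vanishes to order 7 in $(x,y)$. So, through degree 6, a variation of $\phi$ is the variation of $\Phi$ restricted to $w=0$. Modulo terms of weight above 12:

- Varying $\gamma_3$ and $\gamma_1$ gives all powers of $x$ and of $y$.
- On $w=0$, $\eta_2-\eta_1=-x-2y$. So (11) gives all $x^dy$, by descending induction on $d$.
- Varying $t$ gives $4xy^3$.
- Varying $\gamma_2$ gives $(x+y)^d$. For $d=3,4,5$, this supplies the remaining monomials $xy^2$, $x^2y^2$ and $x^3y^2$.

Finally, the variation $\sum\gamma_j=w$ changes only the first equation in (12).

By the implicit function theorem, (12) has solutions for small $\epsilon>0$ that tend to $(\pi^0,0,0)$. For these, $\phi_t-\phi_t(0)\ge\frac12(x^6+y^4)$ on a neighborhood independent of $\epsilon$. Since $F\ge0$, the origin is the only minimizer of (10) on such a neighborhood. By Lemma 5(b), it gives the unique global optimum $H_0$ for small $\epsilon$.

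Fix such an $\epsilon$. Replace the coordinate $y$ by $y-tx$. Let $v$ consist of the deviations of $w$ and of the five eliminated variables from their partial minimizers. The terms of $F$ have weight at least 16. After a linear change of $v$, property 1 holds with $\alpha=\beta=\epsilon$.

*Step 4: property 2.* In the coordinates $(c_j,\lambda_j)$ of (8), the squared error extends holomorphically to a neighborhood in $\mathbb C^8$. Its partial derivatives are $2(H-G)(\lambda_j)$ and $2c_j(H-G)'(\lambda_j)$. The kernel of its Hessian is the complexification of the plane $v=0$. A kernel vector satisfies
$$\dot H(\lambda_j)=0,\qquad\dot H'(\lambda_j)=(G-H_0)''(\lambda_j)\,\dot\lambda_j,\qquad j=1,\dots,4 .$$
If two of the $\ell_j$ were dependent, some nonzero kernel vector would have $\dot\lambda_j=0$ for two indices. Then $\dot H$ would have a numerator of degree at most 5 and six zeros, counted with multiplicity. So $\dot H=0$ and the vector is zero, a contradiction. ∎

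**Proposition 4.** There is an $m$-degenerate system for every $m\ge4$.

*Proof.* Let $G$ be $m$-degenerate and let $K>\|G\|$. With a new small $\epsilon$ and a small $\Delta\in\mathcal P_{7m-1}$, approximate $G^+=G+\Delta+K\Lambda_11$ by $H(\xi)+\Lambda_1(ck_\zeta)$, where $c,\zeta$ are real. The squared error is
$$\|G+\Delta-H(\xi)\|^2+\|K-ck_\zeta\|^2+O(\sqrt\epsilon).$$
It is analytic in $\sqrt\epsilon$ and the other variables, because $G+\Delta-H(\xi)$ is holomorphic near $z=1$.

Minimize locally over $(v,c,\zeta)$ to obtain $\phi(x,y)$, and define $\phi_t$ as before. At $\Delta=0$ and $\epsilon=0$,
$$\phi=\text{const}+\alpha x^6+\beta y^4+(\text{terms of weight}>12),$$
and the minimizing $v$ vanishes to order 3 in $(x,y)$.

Consider the coefficients of $\phi_t$ on $\mathcal M_1\cup\dots\cup\mathcal M_5\cup\{xy^3\}$. The derivative of $\phi_t$ in the direction $\Delta$ is $\text{const}-2\langle H,\Delta\rangle$, evaluated at the partial minimizer. Its derivative in $t$ is $4\beta xy^3$ plus terms of degree at least 5. By Lemma 6, applied one degree at a time, the linearization in $(\Delta,t)$ is surjective. So for small $\epsilon$ all these coefficients can be made zero, with $(\Delta,t)\to0$.

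The coefficients of $x^6$ and $y^4$ stay near $\alpha$ and $\beta$. Hence the minimizer is unique in a fixed neighborhood, and it is the unique global optimum by Lemma 5(c). Property 1 follows as in Step 3, and property 2 persists by continuity. Thus $G^+$ is $(m+1)$-degenerate. ∎

*Proof of Theorem 1(iii).* It suffices to show that $\operatorname{rk}_m(\chi)=\infty$ eventually along any sequence with $\mathcal D(\chi)\to\infty$. Fix an $m$-degenerate $G$.

The zeros $a_i$ of the Blaschke product $\Theta$ associated with $\chi$ satisfy $\sum(1-|a_i|^2)=4\mathcal D(\chi)$. Hence $\|k_\zeta-\Pi_\chi k_\zeta\|=|\Theta(\zeta)|\to0$ for each $\zeta$, and $\Pi_\chi\to I$ strongly.

Let $T$ send a real function to its $7m$ real interpolation data at the $\lambda_j(0)$, and let $R$ be a linear right inverse of $T$. Then $T\Pi_\chi R\to I$, so $\mathcal G_\chi$ eventually interpolates. The system
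$$\tilde G=\Pi_\chi G+\Pi_\chi R\,(T\Pi_\chi R)^{-1}T(G-\Pi_\chi G)\in\mathcal G_\chi$$
tends to $G$ and satisfies $T\tilde G=TG$. By (8), $\langle H(\xi),\tilde G-G\rangle=O(|\xi|^7)$ uniformly, and such terms have weight at least 14. With Lemma 5(a), this shows that $\tilde G$ is eventually $m$-degenerate, with the same $H_0$ and the same coordinates.

Fix such a $\chi$. Let $\mu\in\{x,\dots,x^5,y,y^2,y^3,xy\}$ have degree $d$ and weight $w_\mu$. Apply Lemma 6 in degrees $d,\dots,5$ in turn. This gives $\Delta_\mu\in\mathcal G_\chi$ such that $\langle H(\xi),\Delta_\mu\rangle-\mu$ is $O(|\xi|^d)$ and contains no monomial of any $\mathcal M_j$. Its monomials without $v$ have weight at least 11. Those with $v$ have weight at least $2d+4$. Both numbers exceed $w_\mu$.

Take $P$ in (3) with the $\alpha,\beta$ of Definition 3. Let $P_\mu(\tau)$ be the coefficient of $\mu$ in $P((x,y)-\tau)$, and put
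$$G_{\delta,\tau}=\tilde G-\tfrac12\sum_\mu\delta^{12-w_\mu}P_\mu(\tau)\,\Delta_\mu\in\mathcal G_\chi .$$
Then $J_\delta=\|G_{\delta,\tau}-H(\xi)\|^2$ satisfies (4), and the global optima tend to $H_0$ by Lemma 5(a). Lemma 4 gives
$$\delta^{-12}\,\mathcal E_m\big(G_{\delta,\tau},H(\delta^2t_1,\delta^3t_2,0)\big)\to P(t-\tau).$$
This time $\chi$ is fixed, so Lemmas 1 and 3 give $\operatorname{rk}_m(\chi)=\infty$. ∎

## IV. NUMERICAL EXAMPLE

Theorem 1(ii) implies that the second order SDR of [1] is not always exact. We show directly that it fails for $n=3$. Let $\rho_*\approx-0.6560$ be the real root of $4\rho^3+4\rho^2+7\rho+4$. Put $a=2\rho_*-1/\rho_*\approx0.2123$ and
$$G(s)=\frac{\sqrt2}{1+s}\Big[a+\Big(\frac{1-s}{1+s}\Big)^2\Big].$$

In the disc, $G=a+z^2$, and $q=s^2+p_1s+p_2$ corresponds to $\Theta=(\rho+bz+z^2)/(1+bz+\rho z^2)$. With $c=1+\rho-b^2$, the first Taylor coefficients of $\Theta$ are
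$$\theta_0=\rho,\qquad\theta_1=(1-\rho)b,\qquad\theta_2=(1-\rho)c .$$
The squared error is
$$E=\|G\|^2-f(q)=\theta_0^2+\theta_1^2+(a\theta_0+\theta_2)^2 .$$

At a critical point with $b\ne0$, we have $a\theta_0+\theta_2=(1-\rho)/2$. On this curve,
$$E=\tfrac9{16}+\tfrac a4+(\rho-\tfrac12)^2(\rho+\tfrac34-a),$$
and the smaller critical value is at $\rho=\frac12$.

On $b=0$, the critical points solve $(\rho-a)(2\rho^2-a\rho-1)=0$. The smallest critical value there is $\rho_*^2+\rho_*^4$. The cubic defining $\rho_*$ makes this equal to $\frac9{16}+\frac a4\approx0.6156$. So there are three global optima, listed in Table II.

**TABLE II. Global optima for $m=2$.**

| $\rho$ | $b$ | $c$ | Interpolation points |
|---|---|---|---|
| $1/2$ | $\sqrt{1+a}$ | $0.288$ | $1.253\pm2.225i$ |
| $1/2$ | $-\sqrt{1+a}$ | $0.288$ | $0.192\pm0.341i$ |
| $\rho_*$ | $0$ | $0.344$ | $0.105,\ 9.52$ |

A feasible point of [1, Proposition 2] gives an identity
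$$\gamma^2-f=\sigma_0+p_1\sigma_1+p_2\sigma_2+p_1p_2\sigma_3 .$$
Here $\sigma_1,\sigma_2,\sigma_3$ are positive semidefinite forms in $Y=Cq(-A)^{-1}$, and $\sigma_0$ is one in $(1,p_1Y,p_2Y)$. The functions with such a representation form a closed set, since all four terms are nonnegative for $p_1,p_2>0$. So if the SDR had no gap, the identity would hold with $\gamma=\nu_2(G)$.

The entries of $Y$ span the same space of functions as $(1,b,c)/q(1)$. The three vectors $(1,b,c)$ in Table II are independent, and all four terms vanish at the optima. Hence $\sigma_1=\sigma_2=\sigma_3=0$. Since $p_1/q(1)$ and $p_2/q(1)$ are affine in $(b,\rho)$, the polynomial $E-e_2(G)^2$ is a sum of squares of combinations of
$$1,\quad b,\quad c,\quad bc,\quad 1-\rho,\quad(1-\rho)b,\quad(1-\rho)c .$$

On the line $\rho=1$, $E$ is constant and $1,b,c,bc$ are independent. Each combination is therefore constant on that line, hence affine in $\theta$. We obtain a quadratic identity in $\theta$ on the irreducible cubic surface $\theta_1^2=(1-\theta_0)(1-\theta_0^2-\theta_2)$. It must hold for all $\theta\in\mathbb R^3$. At $\theta=0$ it gives $-e_2(G)^2\ge0$, which is false.

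Thus the SDR has a gap. By closedness, the gap persists for all nearby $B$.

## V. CONCLUSIONS

First order reduction is the only case of SISO $\mathcal H_2$ model reduction with an exact LMI whose size is bounded in terms of the state dimension. For second order reduction and distinct poles, piecewise multipliers restore exactness at a size that must depend on the poles. From fourth order on, no finite size suffices for any sufficiently rich pole set.

These results do not rule out approximate relaxations, relaxations whose level depends on the individual system, or methods that work on the critical equations [3], [4]. The proofs give no explicit $K_m$ and no growth rate in Proposition 2. Whether $N_3(\chi)$ is finite for each fixed $\chi$ remains open.

## APPENDIX: PROOF OF LEMMA 3

As in [7], [8], we choose a semialgebraic square root and expand it in a Taylor series. Only translates of $P$ are available here, so we expand at points tending to infinity.

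Suppose the kernel has $\operatorname{rk}\le N$. Apply Lemma 1 to the bounded kernel $P(t-\tau)(1+|t|)^{-6}(1+|\tau|)^{-6}$. This gives
$$P(t-\tau)=\operatorname{tr}U(\tau)V(t),\qquad U(\tau),V(t)\succeq0,\qquad\|U(\tau)\|=O\big((1+|\tau|)^6\big).$$

The equations $\operatorname{tr}U(\tau)V=P(t-\tau)$, for $\tau\in\mathbb R^2$, are linear in the entries of $V$ and in finitely many monomials of $t$. So they are equivalent to finitely many of them. By semialgebraic choice [8, Theorem 6], we may take $V(t)$ semialgebraic. Then $R(t)=V(t)^{1/2}$ is semialgebraic, and
$$P(t)=\|U(\tau)^{1/2}R(\tau+t)\|_F^2\qquad\text{for all }t,\tau.\tag{13}$$

Off the zero set of some nonzero polynomial $D(t)$, each entry of $R$ is continuous and is a root of a square-free polynomial with coefficients in $\mathbb R[t]$. Include the leading coefficients and discriminants of these polynomials as factors of $D$.

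Choose $e\in\mathbb R^2$ at which the leading form of $D$ is nonzero. For a small $c>0$ and all large $\lambda$, $|D|$ is bounded away from zero on the complex polydisc with center $\lambda e$ and radius $c\lambda$. On this polydisc the roots are distinct and holomorphic, and they are $O(\lambda^K)$ for some integer $K\ge0$. By continuity, each entry of $R$ agrees with one of these roots on the real points of the polydisc.

Let $R_\lambda(t)$ be the Taylor polynomial of degree $K+3$ of $R(\lambda e+t)$. Cauchy's estimates give $R(\lambda e+t)-R_\lambda(t)=O(\lambda^{-4})$ for bounded $t$. Since $\|U(\lambda e)^{1/2}\|=O(\lambda^3)$, equation (13) shows that
$$\|U(\lambda e)^{1/2}R_\lambda(t)\|_F^2\to P(t)$$
locally uniformly. The polynomials on the left are SOS of bounded degree, and such polynomials form a closed cone. So $P$ is SOS, a contradiction. ∎
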